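\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\Var{\mathrm{Var}}
\def\cE{\mathcal{E}}

\title{Delayed Comparison with Control in Dose-Escalation Studies: Optimal Designs and a Cube-Root Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}

In a dose-escalation study, cohort $k$ may receive only the placebo and the $k$ lowest doses. If each dose must be compared with the placebo immediately after its first cohort, the Senn design is known to be optimal. We ask what can be gained if the comparison may wait for $d$ further cohorts. In the model with fixed cohort effects, we show that one stationary allocation rule has efficiency at least $n/(n+d)$ among all designs, for every number $n$ of doses. The rule never uses a dose after its comparison, so it also applies to platform trials with $d+1$ regularly staggered arms. We find it explicitly for $d=1$. For large $d$, its variance is $1+(3+o(1))d^{-2/3}$ times that of a cohort mean, and the square-root rule for the size of the control group is replaced by a cube-root rule. If only the average delay is bounded by $d$, the optimal excess variance in long studies is of exact order $(\log d)^2/d$.
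\bigskip

\emph{Keywords:} dose-escalation studies; latest variance; approximate designs; non-concurrent controls; platform trials

\section{Introduction}

The doses of a new drug are usually introduced one per cohort, in increasing order. \cite{Bailey09} treated such a study as a block design whose blocks are the cohorts. Optimal designs in this model were computed by \cite{HainesClark} and \cite{Duarte}. These works judge a design by its precision at the end of the study.

\cite{Senn09} pointed out that conclusions are needed while the study is running, and proposed the latest variance ($LV$) criterion: dose $i$ is compared with the placebo on the basis of the first $i$ cohorts. \cite{RosaHarman} proved that the Senn design, which splits each cohort equally between the placebo and the new dose, minimizes all these variances at once. They also observed that a single extra cohort is of little use under this criterion, because only the highest dose profits from it.

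This observation suggests giving \emph{every} dose the same extra time. The absence of acute adverse events may be enough to continue the escalation, while the quantitative assessment of dose $i$ waits until cohort $i+d$. How should the subjects then be allocated, and how much does the waiting buy? To our knowledge, this question has not been studied.
\bigskip

The closest work concerns platform trials, in which arms enter and leave at different times and share a control. For $K$ simultaneous arms, the classical rule gives the control $\sqrt K$ times as many subjects as each arm \citep{Dunnett}. For staggered arms, a model with fixed period effects can also use the controls recruited before an arm entered, the so-called non-concurrent controls; see \cite{LeeWason}, \cite{BofillRoig22} and the simulations with more arms by \cite{Krotka}. \cite{BofillRoig23} minimized the largest variance in this model for two experimental arms. They found that the square-root rule need not be optimal, and that using non-concurrent controls lowers the optimal control share.

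We treat an arbitrary number of doses, or arms. We reduce the problem, up to a factor $n/(n+d)$, to stationary designs, and characterize the optimal ones (Theorems \ref{tStat} and \ref{tStruct}). We solve the stationary problem exactly for $d=1$ and asymptotically for large $d$, where the optimal control ratio is $K^{1/3}$ with $K=d+1$ (Theorems \ref{tOne} and \ref{tCube}). Finally, we show that unequal delays are better by a power of $d$ (Theorem \ref{tMean}).

\subsection{Notation}

We write $\ell^2$ for the space of real square-summable sequences $f=(f_0,f_1,\ldots)$, with norm $\lVert f\rVert$. The backward shift $B$ is given by $(Bf)_s=f_{s+1}$. Further, $a_+=\max(a,0)$, and $a_d\sim b_d$ means that $a_d/b_d\to1$. Throughout, $K=d+1$.

\section{The Model}

There are $n$ doses $1,\ldots,n$, a placebo $0$, and $t=n+d$ cohorts of $m$ subjects. The response of a subject in cohort $k$ who receives treatment $i$ is
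$$Y=\mu+\tau_i+\theta_k+\varepsilon,$$
where all effects are fixed and the errors are uncorrelated, with mean zero and variance $\sigma^2$. An (approximate) \emph{design} is an array of shares $x_{ik}\ge0$ of treatment $i$ in cohort $k$ such that
$$x_{ik}=0\ \text{ for } i>k,\qquad \sum_{i=0}^n x_{ik}=1\ \text{ for } k=1,\ldots,t.$$
The cases $d=0$ and $d=1$ are the standard and the extended designs of \cite{Bailey09}.

For a set $S$ of cohorts, let $V_i(S)\sigma^2/m$ be the variance of the least-squares estimator of $\tau_i-\tau_0$ computed from these cohorts. We put $V_i(S)=\infty$ if the contrast is not estimable. The usual variational formula for the variance of a linear estimator gives
\begin{equation}\label{eVar}
\frac1{V_i(S)}=\inf_{u_0=0,\ u_i=1}Q_S(u,c),\qquad Q_S(u,c)=\sum_{k\in S}\sum_{j=0}^n x_{jk}(u_j-c_k)^2,
\end{equation}
where the infimum is over both $u$ and $c$. Here $u_j$ stands for $\tau_j-\tau_0$ and $c_k$ for $-(\mu+\tau_0+\theta_k)$. Equivalently, $V_i(S)$ is the least constant $V$ such that $u_i^2\le V Q_S(u,c)$ whenever $u_0=0$. This is the representation of variances as effective resistances; see \cite{Tjur}.

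The \emph{latest variances with delay $d$} are
$$V_i=V_i(\{1,\ldots,i+d\}),\qquad i=1,\ldots,n.$$
For $d\ge1$, consecutive doses compete for the same cohorts, so we aggregate these variances. A design is \emph{$LV_d$-optimal} if it minimizes $\max_iV_i$. The \emph{efficiency} of a design is the optimal value divided by its own value. Our efficiency bounds hold equally for the average of the $V_i$.

The value $V_i=1$ is a natural benchmark. It would be attained if each dose had $m$ subjects and the placebo response in every cohort were known.

\section{$LV_d$-optimality}

\subsection{Stationary Designs}

A \emph{profile} is a finitely supported sequence $z=(z_0,z_1,\ldots)$ of non-negative numbers with $p:=1-\sum_\ell z_\ell\ge0$. The \emph{stationary design} with profile $z$ has $x_{ik}=z_{k-i}$ for $1\le i\le\min(k,n)$, and gives the rest of each cohort to the placebo. Thus $z_\ell$ is the share of the dose introduced $\ell$ cohorts ago, and $p$ is the placebo share away from the ends of the study. We call $\ell$ the \emph{lag}. The Senn design has $z_0=p=1/2$.

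For $f,h\in\ell^2$, define
\begin{equation}\label{eStat}
\cE_z(f,h)=p\lVert h\rVert^2+\sum_{\ell\ge0}z_\ell\lVert B^\ell f-h\rVert^2,\qquad
\frac1{v_d(z)}=\inf_{f,h:\ f_d=1}\cE_z(f,h).
\end{equation}
This is \eqref{eVar} for a study with an infinite past, with the doses and the cohorts counted backwards from the time of the analysis. Let $v_d=\inf_zv_d(z)$, and call $z$ \emph{optimal} if $v_d(z)=v_d$.

\begin{theorem}\label{tStat}
Let $n\ge1$ and $d\ge0$.
\begin{itemize}
\item[(a)] The stationary design with profile $z$ satisfies $V_i\le v_d(z)$ for all $i$.
\item[(b)] Every design satisfies $\displaystyle\frac1n\sum_{i=1}^nV_i\ge\frac n{n+d}\,v_d$.
\end{itemize}
Hence a stationary design with an optimal profile has efficiency at least $n/(n+d)$, and the $LV_d$-optimal value tends to $v_d$ as $n\to\infty$.
\end{theorem}

All proofs are in the appendix. The model allows a dose to be given after its comparison has been made, and this could be useful as a link between distant cohorts. The next theorem shows that an optimal profile never does so. Let
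$$\rho(f,h)=\max\big\{\lVert h\rVert^2,\ \lVert f-h\rVert^2,\ \lVert Bf-h\rVert^2,\ \ldots,\ \lVert B^df-h\rVert^2\big\}.$$

\begin{theorem}\label{tStruct}
For every $d\ge0$, an optimal profile exists, and the following hold.
\begin{itemize}
\item[(a)] Every optimal profile satisfies $p>0$, $z_0>0$ and $z_\ell=0$ for $\ell>d$.
\item[(b)] A profile with these three properties is optimal if and only if the unique minimizer $(f,h)$ in \eqref{eStat} satisfies $\rho(f,h)\le1/v_d(z)$.
\item[(c)] $1/v_d=\min\{\rho(f,h):f_d=1\}$, and $4=v_0>v_1>v_2>\cdots$.
\end{itemize}
\end{theorem}

Since $z_0>0$, dose $k$ is in fact tested in cohort $k$, as escalation requires. By (a), each dose is used only within a window of $K$ cohorts and is analysed when this window closes. The same designs therefore have efficiency at least $n/(n+d)$ in a platform trial with $n$ arms, in which one arm enters per period and each arm stays for $K$ periods.

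\subsection{Extended Designs}

For $d=1$, the conditions of Theorem \ref{tStruct} can be solved exactly.

\begin{theorem}\label{tOne}
Let $w\approx0.89845$ be the positive root of $3w^4+9w^3+w^2-7w-3$. The unique optimal profile for $d=1$ is
$$z_0=\frac{w(2w+1)}{2(1+w)^2}\approx0.3486,\qquad z_1=\frac{w^2(3w+2)}{2(1+w)^3}\approx0.2770,\qquad p\approx0.3744,$$
and
$$v_1=\frac{4(2w^2-1)(1+w)^4}{w^6(3w+2)^2}\approx2.7531.$$
Moreover, any profile with $z_0,z_1,p>0$ and $z_0+z_1+p=1$ satisfies
\begin{equation}\label{eOne}
v_0(z)=\frac1{z_0}+\frac1G,\quad \frac1{v_1(z)}=\frac1{v_0(z)}+\frac{z_1p}{z_1+p},\quad
G=\frac p2+\sqrt{\frac{p^2}4+\frac{pz_0z_1}{z_0+z_1}}.
\end{equation}
\end{theorem}

\begin{example}
For cohorts of eight subjects, rounding gives $(p,z_0,z_1)=(3,3,2)/8$; see Table \ref{tblOne}. By \eqref{eOne}, $v_1(z)\approx2.759$ and $v_0(z)\approx4.708$. Compared with the value $4$ of the Senn design, the variance is thus at most 18\% larger immediately after a dose is introduced, and at least 31\% smaller one cohort later. The bound $2.76$ also holds for all final variances, whatever the value of $n$. For the two extended Senn designs of \cite{RosaHarman}, the largest final variance equals $4$ or tends to $4$ as $n$ grows.
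\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$i\backslash k$&1&2&3&4&5\\ \hline
0&5&3&3&3&6\\
1&3&2&0&0&0\\
2&0&3&2&0&0\\
3&0&0&3&2&0\\
4&0&0&0&3&2
\end{tabular}
\caption{Numbers of subjects on treatment $i$ in cohort $k$ under the rounded optimal profile, for $d=1$, $n=4$ and $m=8$.}
\label{tblOne}
\end{table}

\subsection{Long Delays}

For reference, suppose first that dose $i$ is analysed using only its concurrent cohorts, and write $V_i^c=V_i(\{i,\ldots,i+d\})$. The classical rule then survives the staggering.

\begin{proposition}\label{pConc}
Every design satisfies $\frac1n\sum_iV_i^c\ge\frac n{n+d}(1+K^{-1/2})^2$. The stationary design with $z_0=\cdots=z_d=p/\sqrt K$ and $p=1/(1+\sqrt K)$ satisfies $V_i^c\le(1+K^{-1/2})^2$ for all $i$.
\end{proposition}

Using the earlier cohorts changes the order of magnitude of both the excess variance and the placebo share. Call a profile \emph{flat} if $z_0=\cdots=z_d=(1-p)/K$. This is the common practice of allocating equally to all open arms.

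\begin{theorem}\label{tCube}
Let $d\to\infty$.
\begin{itemize}
\item[(a)] We have
$$v_d=1+(3+o(1))\,d^{-2/3}.$$
Any sequence of optimal profiles satisfies $p\sim d^{-2/3}$. Moreover, for each fixed $\delta\in(0,1/2)$, both $\sum_{\ell\le\delta d}z_\ell$ and $\sum_{\ell\ge(1-\delta)d}z_\ell$ tend to $1/2$.
\item[(b)] The minimum of $v_d(z)$ over flat profiles is $1+(3^{4/3}+o(1))d^{-2/3}$, and the minimizers satisfy $p\sim3^{1/3}d^{-2/3}$.
\end{itemize}
\end{theorem}

\subsection{Interpretation of the Cube-Root Rule}

The ratio of the placebo share to the average share of an open dose is $pK/(1-p)$. By Theorem \ref{tCube}, its optimal value is asymptotically $K^{1/3}$, or $(3K)^{1/3}$ under equal allocation, in place of $K^{1/2}$.

The reason can be described informally. Let $\kappa$ be the standard deviation of the lag. Overlapping doses link the cohorts into a chain, which carries information on the placebo over about $\kappa/\sqrt p$ cohorts. These contain $m\kappa\sqrt p$ placebo subjects. The excess variance is therefore about
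$$p+\frac1{\kappa\sqrt p},$$
where the first term accounts for the subjects withheld from the doses. Lemmas \ref{lLower} and \ref{lUpper} make this precise. The best value of $p$ is $(2\kappa)^{-2/3}$. The largest value of $\kappa$ is $d/2$, which explains why an optimal profile uses each dose in two bursts, one near its introduction and one near its analysis.

\section{Unequal Delays}

Suppose now that the experimenter also chooses, in advance, the cohort $T_i\in\{i,\ldots,t\}$ after which dose $i$ is analysed. We require only that $\frac1n\sum_i(T_i-i)\le d$. Let $a_{n,d}$ be the infimum of $\frac1n\sum_iV_i(\{1,\ldots,T_i\})$ over all designs and all such times.

\begin{theorem}\label{tMean}
There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $d$,
$$1+C_1\frac{(\log d)^2}d\le\liminf_{n\to\infty}a_{n,d}\le\limsup_{n\to\infty}a_{n,d}\le1+C_2\frac{(\log d)^2}d.$$
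The upper bound is achieved by designs whose overall placebo share tends to $1/d$.
\end{theorem}

In these designs, half of the doses are used for a short time, a quarter for twice as long, an eighth for four times as long, and so on. The longer-lived doses serve as controls for the shorter-lived ones. Table \ref{tblSum} compares the regimes.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
Cohorts used&Delay&Excess variance&Placebo share\\ \hline
concurrent&$d$&$2d^{-1/2}$&$d^{-1/2}$\\
all so far (flat profile)&$d$&$3^{4/3}d^{-2/3}$&$3^{1/3}d^{-2/3}$\\
all so far&$d$&$3d^{-2/3}$&$d^{-2/3}$\\
all so far&$d$ on average&order $(\log d)^2/d$&$1/d$ suffices
\end{tabular}
\caption{Leading terms as $n\to\infty$ and then $d\to\infty$.}
\label{tblSum}
\end{table}

\section{Discussion}

The optimality of the Senn design depends on the comparisons being immediate. A delay of one cohort lowers the optimal variance in a long study from $4$ to about $2.75$, and the placebo share from one half to about three eighths. The resulting designs keep a practical advantage of the Senn design: their first $n$ cohorts do not depend on how many further doses are planned.

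The results have limits. Theorem \ref{tStat} gives an efficiency bound, not the exact optimum for finite $n$, and in a short study the first and last cohorts can be improved. Theorem \ref{tCube} is asymptotic, and its leading term is not accurate for small $d$; there, the profile should be computed and checked by Theorem \ref{tStruct}(b). We have not determined the best constants in Theorem \ref{tMean}. Finally, the gains over Proposition \ref{pConc} rely on the additivity of treatment and cohort effects. Without it, non-concurrent controls can introduce bias \citep{BofillRoig22}.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{tStat}]
(a) Let $T=i+d$, and take any $(u,c)$ with $u_0=0$ and $u_i=1$. Put $f_s=u_{T-s}$ if $1\le T-s\le n$, put $h_s=c_{T-s}$ if $s<T$, and let all other entries be zero. The shares of the non-existent doses are given to the placebo, so $Q_{\{1,\ldots,T\}}(u,c)=\cE_z(f,h)$. As $f_d=1$, this is at least $1/v_d(z)$.

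(b) We average over shifts. Define the profile $z_\ell=t^{-1}\sum_{j\ge1}x_{j,j+\ell}$, omitting the terms with $j+\ell>t$. Its placebo share is $t^{-1}\sum_kx_{0k}$. Let $f,h\in\ell^2$ with $f_d=1$. For dose $i$, use $u_j=f_{i+d-j}$ for $1\le j\le\min(n,i+d)$ and $c_k=h_{i+d-k}$ in \eqref{eVar}. Then
$$\frac1{V_i}\le\sum_{k\le i+d}\Big(x_{0k}h_{i+d-k}^2+\sum_{1\le j\le\min(k,n)}x_{jk}(f_{i+d-j}-h_{i+d-k})^2\Big).$$
Sum over $i$. For fixed $k$, the indices $i+d-k$ are distinct and non-negative. Hence the total coefficient of $x_{0k}$ is at most $\lVert h\rVert^2$, and that of $x_{jk}$ is at most $\lVert B^{k-j}f-h\rVert^2$. Thus $\sum_i1/V_i\le t\,\cE_z(f,h)$. Taking the infimum gives $\sum_i1/V_i\le t/v_d(z)\le t/v_d$. The inequality between the arithmetic and harmonic means completes the proof.
\end{proof}

Since $\cE_z$ is a convex quadratic form, a pair $(f,h)$ with $f_d=1$ is a minimizer in \eqref{eStat} if and only if it satisfies the normal equations
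\begin{equation}\label{eNormal}
h=\sum_\ell z_\ell B^\ell f,\qquad \sum_{\ell\le s}z_\ell(f_s-h_{s-\ell})=0\quad\text{for } s\ne d.
\end{equation}
We also use the minimax theorem of \cite{Sion}: for a continuous function that is concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, the maximum and the infimum may be interchanged.

\begin{proof}[Proof of Theorem \ref{tStruct}]
If $p=1$, then $v_d(z)=\infty$. The same holds if $p=0$, because $f_s=h_s=q^{s-d}$ gives $\cE_z=\sum_\ell z_\ell(1-q^\ell)^2q^{-2d}/(1-q^2)\to0$ as $q\uparrow1$.

\emph{Step 1: a saddle point.} The function $\rho$ is convex and continuous, and $\rho\ge\max(\lVert h\rVert^2,\lVert f\rVert^2/4)$. It therefore attains a minimum $\rho^*>0$ subject to $f_d=1$. Fix a minimizer $(f,h)$. Taking absolute values of the entries does not increase $\rho$, so we may assume that $f,h\ge0$.

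Now $\rho$ is the maximum of $\cE_z$ over the simplex of profiles supported in $\{0,\ldots,d\}$. By the minimax theorem, this simplex contains a profile $z^*$ with $1/v_d(z^*)=\rho^*$. Its placebo share satisfies $0<p^*<1$. Since $\cE_{z^*}(f,h)\le\rho^*$, the pair $(f,h)$ minimizes $\cE_{z^*}$.

\emph{Step 2: lags beyond $d$.} Equations \eqref{eNormal} for $z^*$ give, for $\ell>d$,
\begin{equation}\label{eHull}
B^\ell f=\frac1{1-p^*}\sum_{a=0}^dz_a^*B^{\ell-a}h=p^*\cdot0+\sum_{a,b=0}^d\frac{z_a^*z_b^*}{1-p^*}\,B^{\ell-a+b}f.
\end{equation}
The right-hand side is a convex combination. Hence the finite number $D=\sup_{\ell>d}\lVert B^\ell f-h\rVert^2$ satisfies $D\le p^*\rho^*+(1-p^*)\max(\rho^*,D)$, and so $D\le\rho^*$. It follows that $\cE_z(f,h)\le\rho^*$ for \emph{every} profile $z$. Thus $v_d=1/\rho^*$, and $z^*$ is optimal.

Let $z$ be any optimal profile. Then $p>0$, the pair $(f,h)$ minimizes $\cE_z$, and each squared norm with positive weight in $\cE_z(f,h)$ equals $\rho^*$. In particular, $h\ne0$. Suppose that $z_\ell>0$ for some $\ell>d$. Then $B^\ell f$ is an extreme point of the closed ball with centre $h$ and squared radius $\rho^*$. All points in \eqref{eHull} lie in this ball, and $0$ has positive weight, so $B^\ell f=0$. Equations \eqref{eNormal} for $z$ and the inequality $h\ge0$ now give $z_\ell h_{s-\ell}=0$ for all $s\ge\ell$. This contradicts $h\ne0$.

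\emph{Step 3: positivity of $z_0$ and monotonicity.} We use induction on $d$. For $d=0$, an optimal profile is supported in $\{0\}$ and has $v_0(z)=1/z_0+1/p$. Hence $z_0=1/2$ and $v_0=4$.

Let $d\ge1$, and write $z^+=(0,z_0,z_1,\ldots)$. For all $f',h'\in\ell^2$,
$$\cE_{z^+}(f',h')=\cE_z(Bf',h'),\qquad \cE_z(f',h')\ge p\,(h_0')^2+\cE_z(Bf',Bh').$$
Therefore $v_d(z)\le v_{d-1}(z)=v_d(z^+)$. Suppose that $v_d=v_{d-1}$, and let $z$ be optimal for $d-1$, so that $z_0>0$. Then $z$ and $z^+$ are both optimal for $d$. The last displayed inequality gives $\rho^*\ge ph_0^2+\rho^*$, so $h_0=0$.

The pair $(f,h)$ satisfies \eqref{eNormal} for $(z+z^+)/2$, whose first two entries are positive. As $f,h\ge0$, it follows that $h_s=0$ implies $f_{s+1}=0$, and that $f_s=0$ implies $h_s=0$. Starting from $h_0=0$, we reach $f_d=0$, a contradiction. Thus $v_d<v_{d-1}$. A profile with first entry zero has the form $z^+$ and variance at least $v_{d-1}$, so it is not optimal for $d$. This proves (a) and (c).

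\emph{Step 4.} If $p,z_0>0$, then $\cE_z$ is coercive and has a unique minimizer. If $z$ is optimal, this minimizer is the pair of Step 1, and the inequality in (b) holds. Conversely, that inequality gives $1/v_d=\rho^*\le1/v_d(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tOne}]
The quartic has exactly one positive root, by Descartes' rule. Put
$$\alpha=\frac{w^2}{1+w},\qquad q=\frac{1-w^2}{w^2}\in(0,1),\qquad \gamma=\frac{2+2w-w^2}{2(1+w)^2},$$
and let $f=(\alpha,1,q,q^2,\ldots)$ and $h=(\alpha,\gamma,\gamma q,\gamma q^2,\ldots)$. Equations \eqref{eNormal} reduce to
$$\alpha=z_0\alpha+z_1,\qquad \gamma=z_0+z_1q,\qquad z_0q(1-\gamma)=z_1(\gamma-q).$$
For the stated $z_0$ and $z_1$, the first two are identities in $w$. The third becomes
$$(2w+1)(1-w)(1+w)^2=w^4+6w^3+2w^2-4w-2,$$
which is the equation defining $w$. The three terms of $\rho(f,h)$ are
$$\alpha^2+\frac{\gamma^2}{1-q^2},\qquad \frac{(1-\gamma)^2}{1-q^2},\qquad (1-\alpha)^2+\frac{(q-\gamma)^2}{1-q^2}.$$
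They are equal, because $1-2\gamma=\alpha^2(1-q^2)$ and $(1-\alpha)^2=1-2\gamma/(1+q)$. By Theorem \ref{tStruct}(b), $z$ is optimal and $v_1=(1-q^2)/(1-\gamma)^2$, which is the stated value. All optimal profiles have the same minimizer, by the preceding proof, so they satisfy $h=z_0f+z_1Bf$. Since $\alpha q\ne1$, the sequences $f$ and $Bf$ are linearly independent. This proves uniqueness.

For \eqref{eOne}, define $G=\inf\{\cE_z(f,h):h_0=1\}\ge p$. The variable $f_0$ occurs only in the term $z_0(f_0-h_0)^2$, so $v_0(z)=1/z_0+1/G$. Minimizing
$$\cE_z(f,h)=ph_0^2+z_0(f_0-h_0)^2+z_1(f_1-h_0)^2+\cE_z(Bf,Bh)$$
subject to $f_1=1$ gives the formula for $v_1(z)$. Minimizing it subject to $h_0=1$ gives $G=p+(1/z_1+1/z_0+1/G)^{-1}$, whose positive solution is as stated.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pConc}]
Let $\alpha=1/(1+\sqrt K)$, so that $K\alpha^2=(1-\alpha)^2$. In \eqref{eVar}, set all variables other than $u_0$ and $u_i$ equal to $\alpha$. Then
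$$\sum_{i=1}^n\frac1{V_i^c}\le\sum_{i=1}^n\sum_{k=i}^{i+d}\big(\alpha^2x_{0k}+(1-\alpha)^2x_{ik}\big)\le t(1-\alpha)^2=\frac t{(1+K^{-1/2})^2},$$
which gives the lower bound. In the stated design, the average of the $K$ within-cohort differences between dose $i$ and the placebo is unbiased. Its variance, in units of $\sigma^2/m$, is at most $1/(1-p)+1/(Kp)=(1+K^{-1/2})^2$.
\end{proof}

In the next two lemmas, $z$ is supported in $\{0,\ldots,d\}$, $0<p<1$, and $\kappa^2$ is the variance of the lag distribution $y_\ell=z_\ell/(1-p)$. Put
$$W_s=\min_{b\in\mathbb R}\sum_{\ell\le s}z_\ell(h_{s-\ell}-b)^2,\qquad F(h)=p\lVert h\rVert^2+\sum_{s\ge0}W_s,\qquad \bar h=\sum_{\ell=0}^dy_\ell h_{d-\ell}.$$
Minimizing $\cE_z$ over all $f_s$ with $s\ne d$ leaves $(1-p)(f_d-\bar h)^2+F(h)$. Since $v_d(z)=\sup(2f_d-\cE_z)$, we obtain
\begin{equation}\label{eSplit}
v_d(z)=\frac1{1-p}+\sup_{h\ne0}\frac{\bar h^2}{F(h)}.
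\end{equation}

\begin{lemma}\label{lLower}
For every $\beta>0$, we have $\displaystyle v_d(z)\ge\frac1{1-p}+\frac{2\beta e^{-4\beta K}}{p+\kappa^2\beta^2}$.
\end{lemma}

\begin{proof}
Take $h_s=e^{-\beta s}$, so that $\bar h\ge e^{-\beta K}$. On $[0,d]$, the function $\ell\mapsto e^{-\beta(s-\ell)_+}$ has Lipschitz constant at most $\beta e^{-\beta(s-d)_+}$. Choosing $b$ as its value at the mean lag gives $W_s\le\kappa^2\beta^2e^{-2\beta(s-d)_+}$. As $\sum_{s\ge0}e^{-2\beta s}\le1+1/(2\beta)$,
$$F(h)\le(p+\kappa^2\beta^2)\Big(K+\frac1{2\beta}\Big)\le(p+\kappa^2\beta^2)\frac{e^{2\beta K}}{2\beta}.$$
Now apply \eqref{eSplit}.
\end{proof}

\begin{lemma}\label{lUpper}
Let $d\ge1$, $p\le1/2$ and $0<\eta\le1$. If $\eta/K\le y_\ell\le1/(\eta K)$ for $\ell=0,\ldots,d$, then
$$v_d(z)\le\frac1{1-p}+\Big(\big(\kappa^2p(1-p)\big)^{-1/4}+C_\eta K^{-1/2}\Big)^2,$$
where $C_\eta$ depends only on $\eta$.
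\end{lemma}

\begin{proof}
Let $X$ take the value $a$ with probability $y_{d-a}$. Then $W_{d+s}=(1-p)\Var(h_{s+X})$ for $s\ge0$, and $\Var X=\kappa^2\ge\eta(K^2-1)/12\ge\eta K^2/16$. We use the weights of the zero-bias transformation of \cite{GoldsteinReinert},
$$\omega_a=\kappa^{-2}\,\mathbb E\big[(X-\mathbb EX)1_{\{X>a\}}\big],\qquad a=0,\ldots,d.$$
They satisfy $0\le\omega_a\le1/\kappa$ and $\sum_a\omega_a=1$. Let $\psi=\sum_a\omega_aB^ah$, so that $\lVert\psi\rVert\le\lVert h\rVert$. Writing $h_{s+X}=h_s+\sum_{0\le a<X}(h_{s+a+1}-h_{s+a})$ gives
$$\mathrm{Cov}(X,h_{s+X})=\kappa^2(\psi_{s+1}-\psi_s).$$
By the Cauchy--Schwarz inequality, $W_{d+s}\ge(1-p)\kappa^2(\psi_{s+1}-\psi_s)^2$. Also $\psi_0^2=\langle\psi-B\psi,\psi+B\psi\rangle\le2\lVert\psi\rVert\lVert\psi-B\psi\rVert$. Therefore
\begin{equation}\label{ePsi}
F(h)\ge p\lVert\psi\rVert^2+(1-p)\kappa^2\lVert\psi-B\psi\rVert^2\ge\kappa\sqrt{p(1-p)}\;\psi_0^2.
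\end{equation}

It remains to compare $\psi_0$ with $\bar h$. Let $\hat h$ be the arithmetic mean of $h_0,\ldots,h_d$, and let $H=\sum_{a=0}^d(h_a-\hat h)^2$. Since $\sum_\ell z_\ell\le1$,
$$W_s\ge\sum_{\ell<\ell'\le s}z_\ell z_{\ell'}(h_{s-\ell}-h_{s-\ell'})^2.$$
A pair of distinct indices $a,b\le d$ occurs here for $K-|a-b|\ge\min(b+1,K-b)$ values of $s$, each time with weight at least $\eta^2/(4K^2)$. Hence
$$F(h)\ge\frac{\eta^2}{8K^2}\sum_{b=0}^d\min(b+1,K-b)\sum_{a=0}^d(h_a-h_b)^2\ge\frac{\eta^2}{32}H.$$
By Jensen's inequality, $(\bar h-\hat h)^2\le H/(\eta K)$ and $(\psi_0-\hat h)^2\le H/\kappa$. Thus $|\bar h-\psi_0|\le C_\eta K^{-1/2}F(h)^{1/2}$. Together with \eqref{ePsi} and \eqref{eSplit}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tCube}]
\emph{Upper bounds.} Fix $\eta\in(0,1/2)$. Let $y$ be the mixture, with weights $\eta$ and $1-\eta$, of the uniform distributions on $\{0,\ldots,d\}$ and on its subset $\{\ell:\min(\ell,d-\ell)\le\eta d\}$. Then Lemma \ref{lUpper} applies, and $\kappa/d$ has a limit $\lambda_\eta$ that tends to $1/2$ as $\eta\to0$. With $p=d^{-2/3}$ we obtain $\limsup d^{2/3}(v_d-1)\le1+1/\lambda_\eta$. Letting $\eta\to0$ gives the bound $3$. For flat profiles, take $\eta=1$ in the lemma. Here $\kappa/d\to1/\sqrt{12}$, and $p=3^{1/3}d^{-2/3}$ gives the bound $3^{4/3}$.

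\emph{Lower bounds.} Consider a sequence of optimal profiles, or of best flat profiles. They are supported in $\{0,\ldots,d\}$, by Theorem \ref{tStruct} in the first case. By \eqref{eSplit} and the upper bounds, $pd^{2/3}$ is bounded. Pass to any subsequence along which $pd^{2/3}\to P$ and $\kappa/d\to\lambda\in[0,1/2]$. Lemma \ref{lLower} with $\beta=bd^{-4/3}$ gives
$$\liminf d^{2/3}(v_d(z)-1)\ge P+\sup_{b>0}\frac{2b}{P+\lambda^2b^2}=P+\frac1{\lambda\sqrt P}\ge3(2\lambda)^{-2/3}.$$
The case $\lambda P=0$ would make the supremum infinite and is thus excluded. The last inequality is an equality only for $P=(2\lambda)^{-2/3}$.

Comparison with the upper bounds forces $\lambda=1/2$ and $P=1$ in (a), and $P=3^{1/3}$ in (b). Finally, the only distribution on $[0,1]$ with variance $1/4$ has mass $1/2$ at each endpoint. In (a), the distribution of $\ell/d$ therefore converges weakly to it.
\end{proof}

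\begin{proof}[Proof of Theorem \ref{tMean}]
In this proof, $V_i=V_i(\{1,\ldots,T_i\})$.

\emph{Lower bound.} Let $\Lambda=\log(\sqrt d/2)$, $\epsilon=\Lambda/(28d)$ and
$$g(s)=\epsilon\Big(\log\frac{d^{3/2}}{d+|s|}\Big)_+.$$
Let $G_k\in\ell^2(\mathbb Z)$ be the vector with entries $G_k(i)=g(k-i)$. Comparison with an integral gives $\lVert G_k\rVert^2\le4\epsilon^2d^{3/2}\le1/2$ for large $d$. For $\ell\ge0$, we have $|g(s+\ell)-g(s)|\le\epsilon\log(1+\ell/a)$, where $a=1+\min(|s|,|s+\ell|)$. Each value of $a$ arises from at most four integers $s$. Hence
\begin{equation}\label{eShift}
\lVert G_{k+\ell}-G_k\rVert^2\le4\epsilon^2\int_0^\infty\log^2\Big(1+\frac\ell a\Big)\,da=\frac{4\pi^2}3\epsilon^2\ell\le14\epsilon^2\ell.
\end{equation}

Consider any design and analysis times with all $V_i$ finite. Then $r_j=\sum_{k\le T_j}x_{jk}>0$ for $j\ge1$. Put $U_0=0$ and, for $j\ge1$,
$$U_j=\frac1{r_j}\sum_{k\le T_j}x_{jk}G_k,\qquad \delta_j=\frac1{r_j}\sum_{k\le T_j}x_{jk}\lVert U_j-G_k\rVert^2.$$
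All these vectors are non-negative and have squared norm at most $1/2$. Thus $\lVert U_j-G_k\rVert^2\le1$ for all $j\ge0$ and all $k$. With \eqref{eShift}, this gives $\delta_j\le\min\{1,14\epsilon^2(T_j-j)\}$.

For dose $i$, take $c_k=G_k(i)$, $u_j=U_j(i)$ for $j\ne i$, and $u_i=\phi_i:=U_i(i)+\sqrt{1-\delta_i}$. Let $Q_i$ be the resulting value of $Q_{\{1,\ldots,T_i\}}$. The cross term vanishes by the definition of $U_i$, so
$$Q_i=r_i(1-\delta_i)+\sum_{k\le T_i}\sum_{j\ge0}x_{jk}\big(U_j(i)-G_k(i)\big)^2.$$
Consequently,
$$\sum_iQ_i\le\sum_{j\ge1}r_j(1-\delta_j)+\sum_{k=1}^t\sum_{j\ge0}x_{jk}\lVert U_j-G_k\rVert^2\le t.$$
Indeed, the terms with $j\ge1$ and $k\le T_j$ contribute $\sum_jr_j\delta_j$ to the double sum, and the other terms have total weight $t-\sum_jr_j$.

Next, $\phi_i\ge g(T_i-i)+1-\delta_i$, and $g$ is convex and non-increasing on $[0,\infty)$. Therefore
$$\frac1n\sum_i\phi_i\ge1+g(d)-14\epsilon^2d=1+\frac{\Lambda^2}{56d}.$$
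By \eqref{eVar}, $\phi_i^2\le V_iQ_i$, so the Cauchy--Schwarz inequality gives $(\sum_i\phi_i)^2\le t\sum_iV_i$. We conclude that
$$a_{n,d}\ge\frac n{n+d}\Big(1+\frac{\Lambda^2}{56d}\Big)^2.$$

\emph{Construction.} Let
$$p=\frac1d,\qquad J=\lceil2\log_2d\rceil,\qquad b=\Big\lfloor\frac{d-1}{3(J+2)}\Big\rfloor,\qquad R=b(J+2).$$
For $j=0,\ldots,J$, put $L_j=2^{j+1}b$. Put $b_j=b$ for $j<J$ and $b_J=2b$. Then $\sum_jb_j=R$ and $\sum_jb_j/L_j=1$.

The \emph{intervals of level $j$} are the sets $\{R+aL_j+1,\ldots,R+(a+1)L_j\}$, $a\in\mathbb Z$. Each pair of adjacent intervals of level $j$ carries $b_j$ \emph{slots}. Such a slot takes the share $(1-p)/(2L_j)$ of each cohort in the two intervals. The slots thus fill the share $1-p$ of every cohort. Order the slots that begin after cohort $R$ by their first cohort, and assign the first $n$ of them to the doses $1,\ldots,n$. Give all other slots, and the remaining share $p$, to the placebo. Keep only the cohorts $1,\ldots,t$, and let $T_i$ be the smaller of $t$ and the last cohort of the slot of dose $i$.

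The number of slots beginning in $\{R+1,\ldots,R+k\}$ is $\sum_jb_j\lceil k/L_j\rceil\in[k,k+R]$. Hence the slot of dose $i$ begins in $[i,i+R]$, and the escalation constraint holds. As $n\to\infty$, the average length of the assigned slots tends to $\sum_j(b_j/L_j)2L_j=2R$. The average delay is therefore at most $3R+o(1)$, which is below $d$ for large $n$.

\emph{Variances.} Let the slot of dose $i$ have level $j$ and end at $T=T_i\le t$. Take any $(u,c)$ with $u_0=0$, put $c_k=0$ for $k\le0$, and write $c_I$ for the average of $c$ over an interval $I$. A slot on the intervals $I,I'$ that ends by $T$ and carries treatment $e$ contributes at least
$$(1-p)\Big(u_e-\frac{c_I+c_{I'}}2\Big)^2+\frac{1-p}4(c_I-c_{I'})^2$$
to $Q_{\{1,\ldots,T\}}(u,c)$. This includes the slots that reach below cohort $1$: they carry the placebo, so their missing terms are zero. Let $\bar c$ be the average of $c$ over the slot of dose $i$. Then
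\begin{equation}\label{eDyadic}
Q_{\{1,\ldots,T\}}(u,c)\ge(1-p)(u_i-\bar c)^2+\frac{(1-p)b}4\,\Sigma+p\sum_{k\le T}c_k^2,
\end{equation}
where $\Sigma$ is the sum of $(c_I-c_{I'})^2$ over all pairs of adjacent intervals of equal level that end by $T$.

Let $I_l$ be the last interval of level $l$ that ends by $T$. Let $I_l'$ precede $I_l$, and let $I_l''$ precede $I_l'$. Put $\Delta_l=|c_{I_l}-c_{I_l'}|+|c_{I_l'}-c_{I_l''}|$, so that $\sum_l\Delta_l^2\le2\Sigma$. The interval $I_{l+1}$ is either $I_l'\cup I_l$ or $I_l''\cup I_l'$, whence $|c_{I_l}-c_{I_{l+1}}|\le\Delta_l$. Also $|\bar c-c_{I_j}|\le\Delta_j/2$. It follows that
$$(\bar c-c_{I_J})^2\le\Big(\frac32\sum_{l=0}^J\Delta_l\Big)^2\le\frac92(J+1)\Sigma,\qquad c_{I_J}^2\le\frac1{L_J}\sum_{k\le T}c_k^2.$$
Write $u_i=(u_i-\bar c)+(\bar c-c_{I_J})+c_{I_J}$. The Cauchy--Schwarz inequality and \eqref{eDyadic} give
$$V_i\le\frac1{1-p}+\frac{18(J+1)}{(1-p)b}+\frac1{pL_J}=1+O\Big(\frac{(\log d)^2}d\Big).$$

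At most $R+2L_J$ doses have slots that end after $t$. To cover them, mix the design with a Senn design, followed by $d$ placebo cohorts, giving the latter the weight $n^{-1/2}$. By \eqref{eVar}, the exceptional doses then have $V_i\le4\sqrt n$, and the other variances grow by a factor of at most $(1-n^{-1/2})^{-1}$. The mixture also has $x_{ii}>0$ for every $i$, and its overall placebo share tends to $p$. Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
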